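# A (1/α + ε)-APPROXIMATION FOR THE VPN PROBLEM WITH COST x^α

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the concave symmetric Virtual Private Network Design (csVPN) problem, one fixes a path between every two terminals of an undirected network and buys enough capacity for all traffic patterns that respect given bounds at the terminals. Capacity $x$ on an edge $e$ costs $c_e f(x)$, with $f$ concave and non-decreasing.

Fiorini, Oriolo, Sanità and Theis (*SIAM J. Discrete Math.*, 2010) proved that some optimal solution is a tree and deduced a 24.92-approximation algorithm. Later work on buy-at-bulk network design lowers the factor to 20.41.

We obtain much smaller factors for a large class of fixed cost functions. For $f(x)=x^\alpha$ with fixed $\alpha\in(0,1]$, we give a randomized polynomial-time algorithm with factor $\min\{1/\alpha+\varepsilon,\ 3.94\}$. As $\alpha\to1$ this is optimal to first order, since achieving the factor $1+(1-o(1))(1-\alpha)$ is NP-hard. More generally, we achieve the factor $\Gamma(f)+\varepsilon$, where $\Gamma(f)=\sup_{x\ge1}\big(f(1)+\int_1^x f(y)\,dy/y\big)/f(x)$, for every fixed $f$ such that $\Gamma(f)$ is finite and $f(x)/x$ approaches its limit at a uniform polynomial rate.

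## 1. INTRODUCTION

A virtual private network has to be built before its traffic is known. The only information available is, for each terminal, a limit on the total traffic in which that terminal takes part. The designer chooses one path per pair of terminals and pays for capacities that suffice in every scenario allowed by these limits.

With linear prices the problem can be solved in polynomial time, by the tree routing theorem of Goyal, Olver and Shepherd [13] together with [9, 17]. Fiorini, Oriolo, Sanità and Theis [10] extended the tree routing theorem to concave prices. In that setting the problem is NP-hard, and they gave a constant factor approximation algorithm.

The known factors exceed 20, and they do not improve when the economies of scale are mild. In this paper we study how the achievable factor depends on the cost function. Our main example is the power law $x^\alpha$, a standard model of economies of scale that goes back to Gilbert [11].

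### 1.1. Detailed description of the problems

We are given a connected undirected graph $G=(V,E)$, costs $c\in\mathbb{Q}_+^E$ and a vector $b\in\mathbb{Z}_+^V$, encoded in binary. The *terminals* are the vertices with $b_v>0$, and $B:=\sum_v b_v$. The function $f:\mathbb{R}_+\to\mathbb{R}_+$ is concave and non-decreasing, with $f(0)=0<f(1)$. It is fixed, and we access it through an oracle. The factor of a randomized algorithm refers to its expected cost.

**csVPN.** Demands $d_{uv}\ge0$ on unordered pairs of terminals are *valid* if $\sum_u d_{uv}\le b_v$ for every terminal $v$. A solution consists of a $u$–$v$ path for each pair and of capacities $\gamma\in\mathbb{R}_+^E$ under which all valid demands can be routed on these paths. Its cost is $\sum_e c_e f(\gamma_e)$. It is a *tree solution* if all the paths lie in one tree.

**ndCR.** In the *non-decreasing Concave Routing* problem we are also given a root $r\in V$. A solution is a flow in $G$ with net outflow $b_v$ at each $v\ne r$. Its cost is $\sum_e c_e f(x_e)$, where the *load* $x_e$ is the absolute value of the flow on $e$.

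**Regular cost functions.** The *unit price* $\varphi(x):=f(x)/x$ is non-increasing. Let $\delta:=\lim_{x\to\infty}\varphi(x)$ and
$$\Gamma(f):=\sup_{x\ge1}\ \frac{1}{f(x)}\Big(f(1)+\int_1^x\varphi(y)\,dy\Big).$$
We call $f$ *regular* if $\Gamma(f)<\infty$ and there is an integer $L\ge2$ such that
$$\varphi(Lx)-\delta\ \le\ \tfrac12\big(\varphi(x)-\delta\big)\qquad\text{for all }x\ge1.\tag{1}$$
The power laws $x^\alpha$ with $0<\alpha\le1$ are regular. So are the strictly increasing concave functions with finitely many linear pieces.

### 1.2. Previous work

Fiorini et al. [10] reduce csVPN to ndCR, and ndCR to the Single Source Buy at Bulk problem, without loss in the factor. The first constant factor for the latter is due to Guha, Meyerson and Munagala [16]. It was improved several times, in particular by Gupta, Kumar, Pál and Roughgarden [18], by Grandoni and Italiano [14] to 24.92, and by Grandoni and Rothvoß [15] to 20.41. Goel and Post [12] find one tree that is within a factor 47.45 for all concave functions at once. We know of no published factor below 20.41 for the costs $x^\alpha$, $0<\alpha<1$, in general graphs.

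The case $\alpha=0$ is the Steiner tree problem. Byrka, Grandoni, Rothvoß and Sanità [4] approximate it within $\ln4+\varepsilon$, and a recent preprint of Li, Zeng, Zhang and Zhang [20] within 1.288. In method, [20] is the work closest to ours. It separates scales of edge lengths by shifting, solves a partition LP over groups of bounded size, and rounds it with exponential clocks. We separate scales of *load* instead, and we have to carry the demand from each scale to the next.

We use several other known ideas. Shifting goes back to Baker [2], and exponential clocks appear in Buchbinder, Naor and Schwartz [3]. Random sinks and the unbiased redistribution of demand on a tree come from [18]. The integral in $\Gamma(f)$ is a continuous form of Rosenthal's potential, which is used for network design games in [1] and for set cover in [19]. Set cover with concave costs is studied in [5]. Our lower bound builds on the hardness of minimum entropy set cover, due to Cardinal, Fiorini and Joret [6].

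### 1.3. Our contribution / Paper outline

In Section 2 we prove our main result: for every fixed regular $f$ and $\varepsilon>0$, csVPN has a randomized polynomial-time $(\Gamma(f)+\varepsilon)$-approximation algorithm that returns a tree solution (Theorem 8). A separate, simpler algorithm handles power laws with small exponent. Together they give the following factors.

| Fixed cost function | Factor |
|---|---|
| $x^\alpha$, $0<\alpha\le1$ | $1/\alpha+\varepsilon$ (so $2+\varepsilon$ for $\sqrt x$) |
| $x^\alpha$, $0<\alpha\le 1$ | $3.94$ using [20], or $4.2$ using [4] |
| any concave $f$ with $\delta>0$ | $1+\ln(f(1)/\delta)+\varepsilon$ |

The main algorithm gathers the demand into larger and larger packets. Changing the packet size is expensive, so we do it rarely and at random scales, which makes the total overhead negligible. Between two changes we optimize over all trees that serve a bounded number of packets. The only substantial loss comes from rounding one LP per stage, and these losses telescope to $\Gamma(f)$.

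In Section 3 we show that for every $\varepsilon>0$ and all $\alpha<1$ close enough to 1, it is NP-hard to achieve the factor $1+(1-\varepsilon)(1-\alpha)$ for the cost $x^\alpha$ (Theorem 15). Since $1/\alpha=1+(1-\alpha)/\alpha$, the two bounds agree to first order.

We do not improve the worst-case factor for an arbitrary concave function given as part of the input. Also, the degree of the polynomial bounding our running time depends on $f$ and $\varepsilon$, and it is large.

## 2. APPROXIMATION ALGORITHMS

### 2.1. Preliminaries

We start from the tree routing theorem for concave costs.

**Theorem 1** (Fiorini et al. [10]). *Every csVPN instance has an optimal solution that is a tree solution.*

The three lemmas of this subsection are essentially known. For completeness, they are proved in the appendix.

**Lemma 2.** *Any ndCR solution can be turned, in polynomial time and at no extra cost, into one that sends all demand to $r$ along a tree.*

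**Lemma 3.** *The optimum of csVPN equals the minimum over $r\in V$ of the optimum of ndCR with root $r$. A tree that solves ndCR gives a tree solution of csVPN of no larger cost.*

Until the end of Section 2 we fix a root $r$ and an optimal ndCR tree $T$, rooted at $r$. Its loads satisfy $1\le x_e\le B$, and $\mathrm{OPT}=\sum_{e\in T}c_ef(x_e)$. The tree $T$ is used only in the analysis.

Our algorithms move demand in several steps until none is left outside $r$. The root may supply demand as well as absorb it. The sum of all moves is an ndCR solution. Because $f$ is non-decreasing and subadditive, we may pay for each move separately.

A random placement of demand on $V\setminus\{r\}$ is *fair* if the expected amount at each $v$ is at most $b_v$. Let $a_e$ be the amount located below the edge $e$ of $T$. For a fair placement, Jensen's inequality gives
$$\mathbb{E}[\psi(a_e)]\le\psi(x_e)\qquad\text{for every concave non-decreasing }\psi.\tag{2}$$
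If all amounts are multiples of $m$, we regard the demand as a set of *packets* of size $m$.

A *metric tree* is a rooted tree whose nodes are labelled by vertices of $G$, with repetitions allowed. The length of an edge is the distance in $G$ between the labels of its ends. Demand moved over such an edge follows a shortest path of $G$. The next lemma is a form of the redistribution step of [18].

**Lemma 4** (Repacking). *Let $M>0$. Consider a metric tree whose root is labelled $r$ and whose other nodes hold non-negative amounts of demand. One can move demand at random along the tree so that each non-root node ends up with a multiple of $M$, whose expectation is its initial amount. If an edge initially has the amount $y$ below it, then its load $Y$ satisfies*
$$\mathbb{E}[f(Y)]\le\min\{f(M/2),\ f(y)+\varphi(M)\,y\}.$$

Finally, for $m>0$ we define three concave non-decreasing functions of $x$:
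$$f_m(x):=\min\{f(x),\varphi(m)x\},\qquad g_m(x):=\int_0^x\frac{f_m(y)}{y}\,dy,\qquad t_m(x):=f(m)\min\{1,x/m\}.$$
Note that $f_m(y)/y=\varphi(\max\{y,m\})$, so $f_m$ and $f$ agree on multiples of $m$. For $m,x\ge1$ we have $g_m(x)\le g_1(x)\le\Gamma(f)f(x)$. For $m<M\le\infty$ we have
$$g_m(\min\{x,M\})=t_m(x)+\int_{\min\{x,m\}}^{\min\{x,M\}}\varphi(y)\,dy.\tag{3}$$

### 2.2. From fractional partitions to routings

Let $A$ be a set of packets of size $m$, let $Z\subseteq V$ be a non-empty set of *sinks*, and let $R$ be a constant. For a parameter $\mu\ge0$, put
$$F(x):=f_m(x)+\mu x,\qquad \widehat F(x):=\int_0^x\frac{F(y)}{y}\,dy=g_m(x)+\mu x.$$

A *group* is a set $X\subseteq A$ with $1\le|X|\le R$. A *tree for $X$* is a metric tree whose root is labelled by a sink, with each packet of $X$ placed at a node labelled by its location. Its *$F$-cost* is the sum over its edges of the length times $F(y)$, where $y$ is the amount below the edge.

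Let $w(X)$ be the minimum $\widehat F$-cost of a tree for $X$, and let $S_X$ attain it. After pruning and shortcutting, $S_X$ has at most $2R$ nodes, so it can be found by enumeration. Hence the following LP can be built and solved in time polynomial in $|A|$ and the input size:
$$\min\Big\{\sum_X w(X)\,y_X\ :\ \sum_{X\ni u}y_X=1\ \ (u\in A),\quad y\ge0\Big\}.\tag{4}$$
Only the values $\widehat F(m),\dots,\widehat F(Rm)$ are needed. They can be computed to any fixed relative accuracy, and we absorb the error in $\varepsilon$.

**Lemma 5.** *From an optimal solution of (4) one can draw a partition of $A$ into groups, with a tree for each group, whose expected total $F$-cost is at most the optimum of (4).*

*Proof.* Give each group with $y_X>0$ an independent exponential clock of rate $y_X$. Each packet joins the group containing it whose clock rings first. The packets that join $X$ use the tree $S_X$.

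Suppose that the clock of $X$ rings at time $s$. The other groups containing a given packet of $X$ have total rate $1-y_X$, so this packet joins $X$ with probability $e^{-(1-y_X)s}$.

Consider an edge of $S_X$, and let $a$ be the total size of the packets of $X$ below it. By Jensen's inequality, its expected $F$-cost per unit length is at most
$$\int_0^\infty y_Xe^{-y_Xs}\,F\big(e^{-(1-y_X)s}a\big)\,ds\ \le\ y_X\int_0^\infty F(e^{-s}a)\,ds\ =\ y_X\widehat F(a).$$
The inequality uses $\lambda F(x)\le F(\lambda x)$ with $\lambda=e^{-y_Xs}\le1$. Summing over all edges and groups proves the lemma. $\square$

### 2.3. The stages

From here through Theorem 8, $f$ is regular and $\Gamma:=\Gamma(f)$. Let $\ell$ be a positive integer, to be chosen later. Put $R:=2^\ell L^p$, where the integer $p$ is large enough that
$$\sum_{n>R}n^2(1-2^{-\ell})^{n-1}\le\frac1{2\ell}\qquad\text{and}\qquad(1+\ln R)\,2^{-p}\le\frac1\ell.\tag{5}$$

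An *inner stage* turns packets of size $m\ge 1$ into packets of size $M=Km$, where $K$ is an integer with $2\le K\le2^\ell$.

1. At each vertex, merge $K$ packets at a time until fewer than $K$ remain. Let $A$ be the set of unmerged packets.
2. Mark each packet of $A$ independently with probability $1/K$. Let $Z$ consist of $r$ and the locations of the marked packets. Compute a minimum spanning tree of $Z$ in the shortest path metric.
3. Apply Lemma 5 to $A$ and $Z$ with $\mu=\varphi(M)$.
4. Attach the root of each resulting tree to its sink in the spanning tree. Apply Lemma 4 to the metric tree so obtained.

Demand moves only in Step 4. By Lemma 4, the stage preserves fairness.

**Lemma 6.** *If the input of an inner stage is fair, then the expected cost of the stage is at most*
$$\sum_{e\in T}c_e\Big[\big(1+\tfrac1\ell\big)\,g_m(\min\{x_e,M\})+(\Gamma+5)\,t_M(x_e)\Big].$$

*Proof.* We first condition on $A$. List its packets in a depth-first order of $T$. The packets below an edge $e\in T$ then form an interval $I_e$ of the list. Let $a_e:=m|I_e|$. The probability that $I_e$ contains a marked packet is at most $\pi_e:=\min\{1,a_e/M\}$.

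The spanning tree is at most twice as long as the subtree of $T$ spanning $Z$. By the first bound of Lemma 4, the expected cost on its edges is at most $2f(M)\sum_ec_e\pi_e$. By the second bound of Lemma 4 and by Lemma 5, the expected cost on the other edges is at most the expected optimum of (4). We bound this optimum by constructing an integral solution.

Cut the list after every marked packet, and call the pieces *runs*. The sink of a run is the location of its last packet if that packet is marked, and $r$ otherwise. A run with at most $R$ packets becomes one group. A longer run is split into singletons. Each group travels along $T$ to the sink of its run.

Fix an edge $e\in T$. If $I_e$ is empty, then no group uses $e$. Otherwise at most two runs use it.

- The run containing the last packet of $I_e$ sends $U$ packets up through $e$, where $U$ is the number of consecutive unmarked packets at the end of $I_e$. We have $U\le|I_e|$ and $\mathbb{E}[U]\le K$. Therefore $\mathbb{E}[\widehat F(mU)]\le\widehat F(\min\{a_e,M\})$.
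- If $I_e$ contains a marked packet, then the run containing the first packet of $I_e$ sends $D$ packets down through $e$. Here $D$ is the number of consecutive unmarked packets just before $I_e$. It is independent of the marks in $I_e$, and $\mathbb{E}[D]\le K$. The expected contribution is thus at most $\pi_e\widehat F(M)$.

These bounds account for the two runs when they are not split. A split run of length $n$ contributes at most $n\widehat F(m)$. The run containing a given packet has length $n$ with probability at most $n(1-1/K)^{n-1}$. By (5), splitting adds in expectation at most $\widehat F(m)/\ell\le\widehat F(\min\{a_e,M\})/\ell$.

Altogether, the coefficient of $c_e$ in the expected cost is at most
$$\big(1+\tfrac1\ell\big)\widehat F(\min\{a_e,M\})+\big(\widehat F(M)+2f(M)\big)\pi_e.$$
Now $\widehat F(\min\{a,M\})=g_m(\min\{a,M\})+t_M(a)$ and $\widehat F(M)\le(\Gamma+1)f(M)$. Also $f(M)\pi_e=t_M(a_e)$. So the coefficient is at most
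$$\big(1+\tfrac1\ell\big)g_m(\min\{a_e,M\})+(\Gamma+5)\,t_M(a_e).$$
This is concave and non-decreasing in $a_e$. The set $A$ is part of a fair placement, so (2) concludes the proof. $\square$

The *final stage* delivers packets of size $m\ge 1$ to the root. Each vertex first sends bundles of $R$ packets to $r$ along a shortest path, until fewer than $R$ packets remain. We then apply Lemma 5 to the remaining packets, with $Z=\{r\}$ and $\mu=0$, and send each group to $r$ along its tree.

**Lemma 7.** *If the input of the final stage is fair, then the expected cost of the stage is at most*
$$\sum_{e\in T}c_e\Big[g_m(x_e)+\frac{x_e}{\ell}\big(\varphi(2^\ell m)-\delta\big)\Big].$$

*Proof.* The functions $f^0(x):=f(x)-\delta x$ and $g^0(x):=g_m(x)-\delta x$ are concave and non-negative on $\mathbb{R}_+$, hence non-decreasing. Moreover,
$$f^0(Rm)\ \le\ g^0(Rm)=f^0(m)+\int_m^{Rm}\frac{f^0(y)}{y}\,dy\ \le\ (1+\ln R)f^0(Rm).$$
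Let $\kappa:=g^0(Rm)/(Rm)$. By (1) and (5),
$$\varphi(Rm)-\delta\ \le\ \kappa\ \le\ (1+\ln R)\,2^{-p}\big(\varphi(2^\ell m)-\delta\big)\ \le\ \tfrac1\ell\big(\varphi(2^\ell m)-\delta\big).$$

Condition on the input. Write the amount below $e\in T$ as $a_e=a'_e+a''_e$, where $a'_e$ is the part sent in bundles. The bundles cost at most $\sum_ec_e\varphi(Rm)a'_e\le\sum_ec_e(\delta+\kappa)a'_e$.

To bound (4), list the remaining packets in a depth-first order of $T$. Cut the list after every $R$-th packet, starting at a uniformly random offset, and route each piece to $r$ along $T$. The interval of packets below $e$ is divided into a first part and, in expectation, at most $a''_e/(Rm)$ further parts. Each part has at most $R$ packets. Hence the expected $\widehat F$-cost on $e$ is at most $c_e\big(\delta a''_e+g^0(a''_e)+\kappa a''_e\big)$.

By Lemma 5, the whole stage costs at most $\sum_ec_e\big(g_m(a_e)+\kappa a_e\big)$ in expectation. Now apply (2). $\square$

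### 2.4. An approximation algorithm for the csVPN problem

Call a number $M=2^i$, with $i\ge1$ an integer, *admissible* if $M\le B$ and $\varphi(M)\ge2\delta$. The admissible numbers form a possibly empty initial segment of $2,4,8,\dots$

---
**Algorithm 1** Approximation algorithm for csVPN with regular $f$

1. Draw $\theta$ uniformly from $\{1,\dots,\ell\}$. Let $M_1<\dots<M_J$ be the admissible numbers $2^i$ with $i\equiv\theta\pmod\ell$, and let $M_0:=1$.
2. For each $r\in V$:
   - start with $b_v$ packets of size 1 at each $v\ne r$;
   - run inner stages from $M_{j-1}$ to $M_j$ for $j=1,\dots,J$, and then the final stage;
   - turn the resulting flow into a tree by Lemma 2.
3. Output the tree solution given by the cheapest of these trees.

---

**Theorem 8.** *Let $f$ be a fixed regular function and let $\varepsilon>0$. For a large enough constant $\ell$, Algorithm 1 is a randomized polynomial-time $(\Gamma(f)+\varepsilon)$-approximation algorithm for csVPN. With the root prescribed, it achieves the same factor for ndCR.*

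*Proof.* There are at most $1+\log_2B$ stages per root. Merging and bundling are done by integer division, and each LP involves at most $R|V|$ packets. So the running time is polynomial. By Lemma 3, it suffices to bound the expected cost for a fixed root.

Given $\theta$, the input of every stage is fair. Fix an edge $e\in T$ with load $x=x_e$, and put $\Sigma:=\sum_{j=1}^Jt_{M_j}(x)$. We add up the coefficients of $c_e$ in Lemmas 6 and 7.

*The main terms.* Set $M_{J+1}:=\infty$. By (3), and because $t_1(x)=f(1)$,
$$\sum_{j=0}^Jg_{M_j}(\min\{x,M_{j+1}\})=f(1)+\int_1^x\varphi(y)\,dy+\Sigma\ \le\ \Gamma f(x)+\Sigma.$$

*The extra term of the final stage.* The number $2^\ell M_J$ is not admissible. So either $2^\ell M_J>B\ge x$, or $\varphi(2^\ell M_J)-\delta<\delta$. In both cases $\varphi(2^\ell M_J)-\delta\le\varphi(x)$. The extra term is therefore at most $f(x)/\ell$.

It follows that, given $\theta$, the coefficient of $c_e$ is at most
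$$\Gamma f(x)+\frac{\Gamma+1}{\ell}f(x)+(\Gamma+7)\,\Sigma.\tag{6}$$

*The changes of packet size.* We sum $t_M(x)$ over all admissible $M$. If $M\le x$, then $t_M(x)=f(M)\le2\int_{M/2}^M\varphi(y)\,dy$. These terms add up to at most $2\Gamma f(x)$.

If $M>x$, then admissibility gives $t_M(x)=x\varphi(M)\le2x(\varphi(M)-\delta)$. Let $h:=\lceil\log_2L\rceil$. By (1), the quantity $\varphi(M)-\delta$ at least halves whenever $M$ is doubled $h$ times. So these terms add up to at most $4h\,x\varphi(x)=4hf(x)$.

Each admissible number is selected with probability $1/\ell$. Hence $\mathbb{E}[\Sigma]\le(2\Gamma+4h)f(x)/\ell$. Substituting this in (6) and summing over $e$, the expected cost is at most
$$\Big(\Gamma+\frac{\Gamma+1+(\Gamma+7)(2\Gamma+4h)}{\ell}\Big)\mathrm{OPT}.$$
The theorem follows by taking $\ell$ large. $\square$

**Corollary 9.** *For fixed $f$ and $\varepsilon>0$, csVPN has a randomized polynomial-time approximation algorithm with factor*

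- *(a) $1/\alpha+\varepsilon$, if $f(x)=x^\alpha$ with $0<\alpha\le1$;*
- *(b) $1+\ln(f(1)/\delta)+\varepsilon$, if $f$ is any concave cost function with $\delta>0$.*

The short proof is given in the appendix.

### 2.5. Small exponents

For small $\alpha$ it is better to repack along Steiner trees, in the manner of [18].

**Theorem 10.** *Suppose that the Steiner tree problem has a polynomial-time $\rho$-approximation algorithm. For fixed $\alpha\in(0,1)$ and $\varepsilon>0$, csVPN with $f(x)=x^\alpha$ has a randomized polynomial-time approximation algorithm with factor*
$$\frac{e\rho\,2^{-\alpha}}{1-\alpha}+\varepsilon.$$

*Proof.* As before we fix the root. Draw $\theta$ uniformly from $[0,1)$ and put $M_j:=e^{(j-\theta)/\alpha}$. Let $J\ge0$ be the first index with $M_J\ge B$. For $j=1,\dots,J$, compute a $\rho$-approximate Steiner tree on $r$ and the vertices that currently hold demand, and apply Lemma 4 to it with $M=M_j$. Then send each packet to $r$ along a shortest path. All intermediate placements are fair.

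Consider an edge of $T$ with load $x$. Before step $j$, the probability that some demand lies below it is at most $\min\{1,x/M_{j-1}\}$. For $j\ge2$ this is Markov's inequality, and for $j=1$ it holds because $M_0\le1\le x$. The edges of $T$ with demand below them form a feasible Steiner tree. So in step $j$ the coefficient of this edge is at most
$$\rho\,(M_j/2)^\alpha\min\{1,x/M_{j-1}\}=e\rho\,2^{-\alpha}\,t_{M_{j-1}}(x).$$
In the delivery to $r$ it is at most $x\varphi(M_J)=t_{M_J}(x)$, and $e\rho\,2^{-\alpha}\ge1$. Finally,
$$\mathbb{E}\sum_{j\in\mathbb{Z}}t_{M_j}(x)=\alpha\int_0^\infty M^\alpha\min\{1,x/M\}\,\frac{dM}{M}=\frac{x^\alpha}{1-\alpha}.$$
Drawing $\theta$ from a fine grid and rounding the $M_j$ to rationals changes every term by a factor arbitrarily close to 1. Lemmas 2 and 3 complete the proof. $\square$

**Corollary 11.** *For every fixed $\alpha\in(0,1]$, csVPN with $f(x)=x^\alpha$ has a randomized polynomial-time 3.94-approximation algorithm.*

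*Proof.* For $\alpha\ge0.254$ we have $1/\alpha<3.938$, and we use Corollary 9(a). Otherwise we use Theorem 10 with $\rho=1.288$, as provided by [20, Theorem 1.1]. The quantity $e\rho\,2^{-\alpha}/(1-\alpha)$ increases with $\alpha$ and is below $3.936$ at $\alpha=0.254$. $\square$

With the factor $\ln4+\varepsilon$ of [4] and the threshold $\alpha=0.239$, the same argument gives 4.2.

## 3. HARDNESS OF APPROXIMATION

Throughout this section, $f(x)=x^\alpha$ and $\tau:=1-\alpha>0$.

### 3.1. From set cover to csVPN

We use Feige's construction for maximum coverage [7, Section 5], with the soundness analysis of Feige, Lovász and Tetali [8]; see also [6].

**Theorem 12** ([7, 8]). *For every $\eta\in(0,1)$ there are integers $k$ and $\Delta$ for which the following holds. Consider set systems on $n$ elements in which every set has size $k$, and every element lies in at least one and at most $\Delta$ sets. It is NP-hard to distinguish between the following cases.*

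- *(Yes) Some $n/k$ sets partition the elements.*
- *(No) For every $\beta\le1/\eta$, any $\beta n/k$ sets cover at most $(1-e^{-\beta}+\eta)n$ elements.*

It matters here that $k$ and $\Delta$ are constants. This is a feature of the cited construction. It starts from a formula with a bounded number of occurrences per variable, and the number of provers, the number of repetitions and the size of the partition systems depend only on $\eta$.

Fix a rational $\eta$. Given such a set system, we build a graph with a root $r$, a vertex for each set and a vertex for each element. We join $r$ to every set by an edge of cost 1, and every set to each of its elements by an edge of cost $\eta$. We let $b_r=n$, $b_u=1$ for each element $u$, and $b_S=0$ for each set $S$.

In a tree spanning the terminals, the side of an edge that contains $r$ carries at least half of $B=2n$. The capacity required on the edge is thus the number of elements on the other side. By Theorem 1 and Lemma 2, the optimum of this csVPN instance equals that of ndCR with root $r$.

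### 3.2. Some tools

We first show that detours do not pay off when $\alpha$ is close to 1.

**Lemma 13.** *There is $\tau_0>0$, depending only on $\eta$, such that for $\tau\le\tau_0$ every optimal ndCR tree connects each element to $r$ by a path with two edges.*

*Proof.* Let $D:=\max\{k,\Delta,2\}$, $H:=\lceil8(1+\eta)/\eta\rceil$ and $N:=2D^H$. Choose $\tau_0$ so that all $\tau\le\tau_0$ satisfy
$$(DN)^\tau\le2\qquad\text{and}\qquad(1-\tau)N^{-\tau}(1+3\eta)>1+\eta.$$
Consider an optimal tree. Each vertex other than $r$ has at most $D$ children. Any element can be routed separately at cost $1+\eta$. By Lemma 2, removing $x$ elements from the tree therefore cannot save more than $(1+\eta)x$.

We claim that all loads are smaller than $N$. Otherwise, take a lowest vertex $v\ne r$ whose subtree contains $x\ge N$ elements. Then $x\le DN$. Fewer than $D^H\le x/2$ vertices of this subtree are less than $H$ edges away from $v$. So the loads inside the subtree add up to at least $Hx/2$. Each of them is at most $DN$, so the edges inside the subtree cost at least
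$$\eta\,(DN)^{-\tau}Hx/2\ \ge\ 2(1+\eta)x.$$
Removing the $x$ elements saves all of this, a contradiction.

Now suppose that the path of some element has more than two edges. Its length is then at least $1+3\eta$. Since $y^\alpha-(y-1)^\alpha\ge\alpha y^{-\tau}$ for $y\ge1$, removing this element saves at least $\alpha N^{-\tau}(1+3\eta)>1+\eta$. This is again a contradiction. $\square$

The next lemma is the entropy bound underlying [6]. We include a short proof. Put $\eta':=\eta+2\eta\ln(1/\eta)$.

**Lemma 14.** *In the No case, assign each element to a set containing it, and let $y_S$ be the number of elements assigned to $S$. Then*
$$\sum_{S:\,y_S>0}y_S\ln(k/y_S)\ge(1-\eta')n.$$

*Proof.* Let $q\in[\eta,1]$. The number of sets with $y_S>qk$ is $\beta n/k$ for some $\beta\le1/\eta$. Hence
$$\sum_S\max\{y_S-qk,0\}\le(1-e^{-\beta}-q\beta+\eta)n\le(1-q+q\ln q+\eta)n,$$
because the middle expression is largest when $e^{-\beta}=q$. As $\sum_Sy_S=n$, this is equivalent to
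$$\sum_S\big(\min\{y_S,qk\}-qy_S\big)\ge\big(q\ln(1/q)-\eta\big)n.$$
For $0<y\le k$ we have
$$y\ln(k/y)=\int_0^1\big(\min\{y,qk\}-qy\big)\frac{dq}{q},$$
and the integrand is non-negative. The sum in the statement is therefore at least
$$n\int_\eta^1\big(\ln(1/q)-\eta/q\big)\,dq=(1-\eta')n.\qquad\square$$

### 3.3. The approximation threshold

**Theorem 15.** *For every $\varepsilon\in(0,1)$ there is $\alpha_0<1$ such that, for each fixed $\alpha\in[\alpha_0,1)$, it is NP-hard to approximate csVPN with $f(x)=x^\alpha$ within a factor $1+(1-\varepsilon)(1-\alpha)$.*

*Proof.* Choose $\eta$ so that $(1-\eta')/(1+2\eta)>1-\varepsilon$, and let $\tau\le\tau_0$. The choice of $\tau_0$ implies $k^\tau\le2$.

In the Yes case, the partition gives a solution of cost $n(\eta+k^{-\tau})$.

In the No case, Lemma 13 shows that the optimum is $\eta n+\sum_Sy_S^\alpha$ for some assignment of the elements to sets containing them. For $0<y\le k$,
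$$y^\alpha=k^{-\tau}y\,(k/y)^\tau\ge k^{-\tau}\big(y+\tau y\ln(k/y)\big).$$
By Lemma 14, the optimum is at least $n\big(\eta+k^{-\tau}(1+\tau(1-\eta'))\big)$.

The ratio of the two values is
$$1+\frac{\tau(1-\eta')}{1+\eta k^\tau}\ >\ 1+(1-\varepsilon)\tau.\qquad\square$$

Together with Corollary 9(a), this determines the approximability of nearly linear power laws. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the infimum of the factors achievable in randomized polynomial time is $1+(1-\alpha)+o(1-\alpha)$ as $\alpha\to1$.

### 3.4. A remark on functions that are not regular

The proof of Theorem 8 uses both parts of regularity. If $f$ is almost constant over a long range of scales, then $\Gamma(f)$ is large and the rounding of Lemma 5 is wasteful. If (1) fails, then changing the packet size at a large scale need not be cheap for edges of small load. Theorem 10 avoids the first difficulty for power laws. We do not know whether a factor below 4 can be achieved for all concave functions.

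## APPENDIX

### Proofs for Section 2.1

*Proof of Lemma 2.* Suppose that the support of the flow contains a cycle, and push $s$ units around it. Consider the maximal closed interval of values $s$, containing 0, on which no edge reverses its direction. On this interval the cost is concave in $s$.

If the interval is bounded, one of its endpoints is no worse than $s=0$. If it is unbounded, the cycle is directed, and the finite endpoint is no worse because $f$ is non-decreasing. In both cases an edge leaves the support.

After at most $|E|$ steps the support is a forest. A component that avoids $r$ has total net outflow zero, so it contains no terminal and carries no flow. Hence the support is a tree that carries all demand to $r$. $\square$

*Proof of Lemma 3.* Consider a tree containing all terminals, and an edge whose two sides have total $b$-values $x$ and $B-x$. The largest valid demand across this edge is $\min\{x,B-x\}$. For any root in the tree, the load of the edge in ndCR is $x$ or $B-x$. This proves the second assertion. With Lemma 2, it also shows that the csVPN optimum is at most each ndCR optimum.

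Conversely, take an optimal tree solution, which exists by Theorem 1. Let $r$ be a weighted centroid of the tree, that is, a vertex whose removal leaves components of $b$-value at most $B/2$. For this root, every load equals the required capacity. $\square$

*Proof of Lemma 4.* List the non-root nodes in depth-first order. Represent their amounts by consecutive half-open intervals of the corresponding lengths on the real line. Draw $\xi$ uniformly from $[0,M)$, and give each node $M$ units for every point of $\xi+M\mathbb{Z}$ in its interval. This preserves the expected amount at each node. There is a unique flow on the tree that realizes the change, with the root absorbing or supplying the difference.

The nodes below an edge occupy an interval of length $y$. Let $\lambda$ be the fractional part of $y/M$. The interval contains $\lfloor y/M\rfloor$ points with probability $1-\lambda$, and one more point otherwise. Accordingly, $Y=\lambda M$ or $Y=(1-\lambda)M$. Thus $\mathbb{E}[Y]=2\lambda(1-\lambda)M\le M/2$, and Jensen's inequality gives the first bound.

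If $y\ge M$, the second bound follows from $Y\le M\le y$. If $y<M$, then
$$\mathbb{E}[f(Y)]=(1-y/M)f(y)+(y/M)f(M-y)\le f(y)+\varphi(M)y.\qquad\square$$

### Proofs for Section 2.4

*Proof of Corollary 9.* (a) We have $f(1)+\int_1^x\varphi(y)\,dy=1+(x^\alpha-1)/\alpha\le x^\alpha/\alpha$, so $\Gamma(f)\le1/\alpha$. For $\alpha<1$, condition (1) holds with $\delta=0$ and $L=\lceil2^{1/(1-\alpha)}\rceil$. For $\alpha=1$, both sides of (1) vanish. Theorem 8 applies.

(b) Given $\varepsilon'>0$, choose an integer $N\ge1$ with $\varphi(N)\le(1+\varepsilon')\delta$. Let $f^0(x):=f(x)-\delta x$ and
$$\tilde f(x):=\delta x+f^0(\min\{x,N\}).$$
Then $\tilde f$ is concave and non-decreasing, and $\tilde f\le f\le(1+\varepsilon')\tilde f$. For $x\ge1$, the quantity $\tilde f(x)-\delta x$ lies between $f^0(1)$ and $Nf^0(1)$. So $\tilde f$ satisfies (1) with $L=2N$.

For $x\ge1$ we also have
$$\tilde f(1)+\int_1^x\frac{\tilde f(y)}{y}\,dy\ \le\ \int_0^x\min\Big\{f(1),\frac{\tilde f(x)}{y}\Big\}\,dy\ =\ \tilde f(x)\Big(1+\ln\frac{xf(1)}{\tilde f(x)}\Big).$$
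Since $\tilde f(x)\ge\delta x$, this gives $\Gamma(\tilde f)\le1+\ln(f(1)/\delta)$. Apply Theorem 8 to $\tilde f$, with $\varepsilon'$ small enough. $\square$
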